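\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ek}{\varepsilon_{n,k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of stability and mirror descent rates\\
for robust high-dimensional mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
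\maketitle

\begin{abstract}
Oliveira, Rico and Thompson recently showed that an adversarially contaminated sample with $p\ge2$ moments is stable at the optimal dimension-free sub-Gaussian rate. They also described the landscape of the associated spectral loss and derived rates for four reweighting algorithms. We give a short proof of these results, with the same hypotheses, algorithms and step sizes. One lemma on clipped weighted averages gives every required property of the sample. One restricted secant inequality, obtained by completing a square, replaces the Lyapunov analysis and treats all four algorithms. The shorter argument is also sharper: the last iterate of mean-induced mirror descent attains the same statistical error bound as the averaged iterates.
\end{abstract}

\section{Introduction}

An estimator is robust, in a sense that goes back to Huber~\cite{Huber}, if a few corrupted observations cannot ruin it. For the mean of a high-dimensional vector, estimators that are both robust and computationally efficient were found in~\cite{DKKLMS,LRV}. We work in the model that has since become standard.

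\begin{assumption}[Strong contamination]\label{ass}
The vectors $x_1,\dots,x_n$ are independent copies of a random vector $x\in\R^d$ with mean $\mu$ and covariance $\Sigma\ne0$. We observe $\tilde x_1,\dots,\tilde x_n$, which are arbitrary except that $\tilde x_i\neq x_i$ for at most $\varepsilon n$ indices, where $\varepsilon\in[0,\frac12)$.
\end{assumption}

Tails are measured by $\nu_p:=\sup_{\|v\|_2=1}(\E|\langle v,x-\mu\rangle|^p)^{1/p}\in(0,\infty]$, for $p\ge2$. Fix a failure probability $\delta\in(0,1)$ and a slack $\eta\in(0,1]$, and set
\begin{align}
 k&:=\lceil(1+\eta)\varepsilon n\rceil+\lceil\log(3/\delta)\rceil,
 \qquad \ek:=\frac kn,\qquad m:=\frac{n-k}{k},\label{eq:k}\\
 r&:=\eta^{-1}\sqrt{\frac{\tr\Sigma}{n}}
 +\eta^{-\frac12}\nu_2\sqrt{\frac{\log(3/\delta)}{n}}
 +\eta^{-\frac12}\inf_{p\ge2:\,\nu_p<\infty}\nu_p\,\varepsilon^{1-\frac1p}.\label{eq:r}
\end{align}
We always assume $k<n$. For fixed $\eta$, $r$ is the optimal sub-Gaussian rate; see~\cite{LM,OR}.

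Reweighting estimators are weighted averages of the observations. Let $\Delta_n$ be the probability simplex and $w^1:=(\frac1n,\dots,\frac1n)$. For $\omega\in\Delta_n$, put
\[
 \Delta_{n,k}(\omega):=\{w\in\Delta_n:(1-\ek)w_i\le\omega_i\text{ for all }i\}.
\]
The \emph{capped simplex} is $\Delta_{n,k}:=\Delta_{n,k}(w^1)=\{w\in\Delta_n:\|w\|_\infty\le\frac1{n-k}\}$. With $a^{\otimes2}:=aa^\top$, write
\[
 \mu_w:=\sum_iw_i\tilde x_i,\qquad
 \Sigma_w(a):=\sum_iw_i(\tilde x_i-a)^{\otimes2},\qquad
 \Sigma_w:=\Sigma_w(\mu_w).
\]
The algorithms look for $w\in\Delta_{n,k}$ such that $\Sigma_w$ has no abnormally large eigenvalue, and return $\mu_w$.

Oliveira, Rico and Thompson~\cite{ORT} proved that this strategy attains the rate $r$ when $\Sigma$ is known or isotropic, simultaneously for all $p\ge2$. The statistical half of their proof moves between weighted, trimmed and truncated averages, and treats three properties of the sample by separate arguments.
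\begin{quote}
\textbf{Question 1.} \emph{Can these properties all be read off from one lemma?}
\end{quote}
The algorithmic half develops a convergence theory around a nonlinear Lyapunov dissipation function, with a further analysis for multiplicative weights. It gives a weaker statistical bound for the last iterate than for averages.
\begin{quote}
\textbf{Question 2.} \emph{Does one elementary inequality suffice for all the algorithms? Can the loss at the last iterate be avoided?}
\end{quote}
We answer both questions affirmatively.

\subsection{Main results}

Theorems~\ref{thm:landscape} and~\ref{thm:rates} below are Theorems~2 and~3 of~\cite{ORT}, with an improved last-iterate bound. The definitions and algorithms come from that paper. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which we do not optimize.

\paragraph{Two spectral losses.}
Let $\lambda_1$ denote the largest eigenvalue, and let $\hat\Sigma\succeq0$ be any surrogate for $\Sigma$. Define
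\[
 F(w):=\lambda_1(\Sigma_w(\mu)-\Sigma),\quad
 \hat F(w):=\lambda_1(\Sigma_w-\hat\Sigma),\quad
 \tau:=\lambda_1(\hat\Sigma-\Sigma)+\lambda_1(\Sigma-\hat\Sigma).
\]
The loss $F$ is convex, while $\hat F$ can be computed from the data. Throughout, $w^*$ is any minimizer of $F$ on $\Delta_{n,k}$, and $G(w):=F(w)-F(w^*)$ is the \emph{spectral gap}.

An \emph{oracle vector} at $w\in\Delta_n$ is either a Fr\'echet subgradient of $\hat F$ at $w$,\footnote{That is, $\hat F(w+z)\ge\hat F(w)+\langle g,z\rangle+o(\|z\|_2)$ as $z\to0$. We use this only when $\sum_iz_i=0$, so the extension of $\hat F$ off the hyperplane $\sum_iw_i=1$ is immaterial.} or a \emph{score}
\[
 s_i:=v^\top\big[(\tilde x_i-\mu_w)^{\otimes2}-\hat\Sigma\big]v\qquad(1\le i\le n),
\]
where $v$ is a top unit eigenvector of $\Sigma_w-\hat\Sigma$. Let $M_\X:=\max_i\|\tilde x_i\|_2$, which we take to be positive. We use three Bregman divergences, each paired with a constant $L$:
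\begin{equation}\label{eq:div}
\begin{aligned}
 D_{\rm KL}(\omega\|w)&:=\textstyle\sum_i\omega_i\log(\omega_i/w_i),
   & L&:=\tfrac52M_\X^2;\\
 D_{\rm E}(\omega\|w)&:=\tfrac12\|\omega-w\|_2^2,
   & L&:=\tfrac52\sqrt n\,M_\X^2;\\
 D_{\X,\alpha}(\omega\|w)&:=\tfrac12\|\mu_\omega-\mu_w\|_2^2+\tfrac\alpha2\|\omega-w\|_2^2,\quad
   & L&:=M_\X\sqrt{4+nM_\X^2/(4\alpha)}.
\end{aligned}
\end{equation}
In the first line $w$ must have positive coordinates. In the third, $\alpha\ge0$, and $\alpha>0$ whenever $L$ is used.

\paragraph{Stability and landscape.}
The relevant properties of the sample are the following.

\begin{definition}[Favorable and stable samples]\label{def:fav}
The sample is \emph{favorable with radius $r_1$} if $F(w^*)\le r_1^2/\ek$ (good weights) and every $w\in\Delta_{n,k}$ satisfies
\begin{align*}
 \Sigma_w(\mu)-\Sigma&\succeq-(r_1^2/\ek)I &&\text{(uniform lower bound)},\\
 \|\mu_w-\mu\|_2&\le r_1+\sqrt{(F(w)+r_1^2/\ek)/m} &&\text{(spectral signature)}.
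\end{align*}
It is \emph{stable with radius $R$} with respect to $\omega$ if every $w\in\Delta_{n,k}(\omega)$ satisfies $\|\mu_w-\mu\|_2\le R$ and, in operator norm, $\|\Sigma_w(\mu)-\Sigma\|\le R^2/\ek$.
\end{definition}

\begin{theorem}[Stability and landscape]\label{thm:landscape}
Let Assumption~\ref{ass} hold, let $\ek<\frac13$, and put $r_1:=8\cdot10^4\,r$. The following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[\rm(a)] The sample is favorable with radius $r_1$, and stable with radius $3r_1$ with respect to $w^*$.
\item[\rm(b)] {\rm(Inexact quadratic growth.)} For all $\alpha\ge0$ and $w\in\Delta_{n,k}$,
\[
 G(w)\ge m\Big(\sqrt{2D_{\X,\alpha}(w^*\|w)}-\zeta_\alpha\Big)_+^2,
 \qquad \zeta_\alpha:=6r_1+\frac{\sqrt{2\alpha k}}{n-k}.
\]
If $\alpha\lesssim\nu_2^2/\ek$, then $\zeta_\alpha\lesssim r$.
\item[\rm(c)] {\rm(Weakly star-convex and Lipschitz oracle.)} For all $w,w'\in\Delta_n$, every oracle vector $g$ at $w$, and each pair $(D,L)$ in~\eqref{eq:div},
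\begin{align}
 G(w)&\le\langle g,w-w^*\rangle+2\Big(\sqrt{2D_{\X,0}(w^*\|w)}+3r_1\Big)^2+\tau,\label{eq:star}\\
 \langle g,w-w'\rangle&\le L\sqrt{2D(w'\|w)}.\label{eq:lip}
\end{align}
\end{enumerate}
\end{theorem}

In the terminology of~\cite{ORT}, \eqref{eq:star} is weak star-convexity with parameters $(4,3r_1,\tau)$.

\paragraph{Algorithms.}
Every method starts from $w^1$. \emph{Entropic}, \emph{Euclidean} and \emph{mean-induced mirror descent} (MD) use the three divergences in~\eqref{eq:div}, respectively. Given an oracle vector $g^t$ at $w^t$, they set
\begin{equation}\label{eq:md}
 w^{t+1}:=\argmin_{w\in\Delta_{n,k}}\big\{\gamma_t\langle g^t,w\rangle+D(w\|w^t)\big\}.
\end{equation}
The \emph{multiplicative weights update} (MWU) takes $g^t$ to be a score and sets
\begin{equation}\label{eq:mwu}
 w^{t+1}:=\argmin_{w\in\Delta_{n,k}}D_{\rm KL}(w\|\omega^t),
 \qquad\text{where }\omega^t\in\Delta_n,\quad\omega^t_i\propto w_i^t(1-\gamma_tg_i^t).
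\end{equation}
Here $\gamma_t\le M_\infty^{-2}$, with $M_\infty^2:=2\max\{4M_\X^2,\|\hat\Sigma\|\}$. (What~\cite{ORT} calls the step size of MWU is our $M_\infty^2\gamma_t$.) For MWU we put $D:=D_{\rm KL}$ and $L:=\sqrt2M_\infty^2$.

Entropic MD, Euclidean MD and MWU return the average of $w^1,\dots,w^T$, using
\begin{equation}\label{eq:const}
 \gamma_t:=\frac1L\sqrt{\frac{2\Omega}{T}},\qquad
 \Omega:=\log\frac n{n-k}\ \text{ for }D_{\rm KL},\qquad
 \Omega:=\frac k{2n(n-k)}\ \text{ for }D_{\rm E}.
\end{equation}
Mean-induced MD returns $w^T$ or, for even $T$, the average over the window $T/2<t\le T$, using
\begin{equation}\label{eq:decr}
 \gamma_t:=\frac2{c(t+K)},\qquad c:=2\sqrt2(\sqrt m-\sqrt2),\qquad K:=\sqrt{2m}-1.
\end{equation}

\paragraph{Statistical and optimization rates.}
Propositions~\ref{prop:const} and~\ref{prop:decr} in Section~\ref{s:rates} give a version of the next theorem that is explicit for every $\ek<\frac13$.

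\begin{theorem}[Statistical and optimization rates]\label{thm:rates}
Suppose that $\ek$ is bounded away from $\frac13$ and, for mean-induced MD, that $0<\alpha\lesssim\nu_2^2/\ek$. On the event of Theorem~\ref{thm:landscape}, each output $w$ in Table~\ref{tab} satisfies
\[
 \|\mu_w-\mu\|_2\lesssim r+\sqrt{\tau\ek}+\mathcal E_{\rm mean}(T),
\]
and each averaged output satisfies $\max\{F(w),G(w)\}\lesssim r^2/\ek+\tau+\mathcal E_{\rm gap}(T)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Optimization errors. In the last two rows, $L$ is the constant paired with $D_{\X,\alpha}$.}\label{tab}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Method & $\mathcal E_{\rm mean}(T)$ & $\mathcal E_{\rm gap}(T)$\\
\midrule
Entropic or Euclidean MD & $M_\X\,\ek^{3/4}T^{-1/4}$ & $M_\X^2\sqrt{\ek/T}$\\
MWU & $M_\infty\,\ek^{3/4}T^{-1/4}$ & $M_\infty^2\sqrt{\ek/T}$\\
Mean-induced MD, window average & $L\,\ek^{3/4}T^{-1/2}$ & $L^2\sqrt{\ek}\,T^{-1}$\\
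Mean-induced MD, last iterate & $L\,\ek^{3/4}T^{-1/2}$ & \\
\bottomrule
\end{tabular}
\end{table}

We have $\tau=0$ if $\hat\Sigma=\Sigma$, or if $\hat\Sigma=0$ and $\Sigma$ is isotropic. The statistical error is then $O(r)$. For $\hat\Sigma=0$ and general $\Sigma$, we have $\tau\le\|\Sigma\|$. Apart from the constraint on $\alpha$, no method uses $p$ or any moment bound. For the last iterate, the bound in~\cite{ORT} is $r+\sqrt\tau\,\ek^{1/4}+L\,\ek^{1/2}T^{-1/2}$; Theorem~\ref{thm:rates} gains a factor $\ek^{1/4}$ in each of the last two terms.

\subsection{Related work and organization}

\paragraph{Stability at the sub-Gaussian rate.}
Diakonikolas, Kane and Pensia~\cite{DKP} obtained nearly optimal stability by combining truncation, Talagrand's inequality and minimax duality over density matrices; see also~\cite{CDG,HLZ}. Counting large observations through a Lipschitz approximation of an indicator is the method of~\cite{LM,OR}. The closest work is~\cite{ORT}, which has the only earlier proof of Theorem~\ref{thm:landscape} that we know. We keep two of its probabilistic ideas: Gaussian averaging inside a Rademacher complexity~\cite[Props.~13 and~15]{ORT}, and the Cauchy--Schwarz step in the spectral signature~\cite[Lemma~21]{ORT}. We rely on the same classical concentration tools.

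What changes is the intermediate statement. Lemma~\ref{lem:clip} controls clipped moments of the \emph{contaminated} sample under \emph{every} weight vector near the uniform one, for linear forms and seminorms alike. This removes trimmed means and their comparison with truncated means, the extreme points of $\Delta_{n,k}$, and the second application of favorability at level $2k$. The uniform lower bound reduces to the nonnegativity of a sum of squares, and no counting lemma has to be imported.

\paragraph{Landscape and reweighting algorithms.}
First-order methods for this problem were studied in~\cite{CDGS,HLZ,ZJS}; a recent fixed-center variant is in~\cite{ZS}. Zhu, Jiao and Steinhardt~\cite{ZJS} found the threshold $\frac13$ and showed that low regret against the scores forces a small loss. We follow this principle. The bias--variance and Lipschitz computations in Section~\ref{s:landscape} follow~\cite[Sec.~6]{ORT}, except that convexity of $\lambda_1$ takes the place of Danskin's theorem.

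The main simplification is Lemma~\ref{lem:secant}: up to an additive constant, oracle vectors satisfy a restricted secant inequality, in the sense of~\cite{ZY}, with modulus $m-2$. The dissipation function of~\cite[Secs.~7--8]{ORT}, its two lower bounds and the associated recursion lemmas are then unnecessary. That paper linearizes the dissipation at its zero and uses a slope of order $\sqrt m$, which explains its loss at the last iterate. After Lemma~\ref{lem:secant} we need only familiar devices: telescoping, the $1/t$ induction of~\cite{NJLS}, suffix averaging~\cite{RSS}, and the comparison of $1-a$ with $e^{-a}$ that underlies multiplicative weights~\cite{AHK}. We carry out these steps in full and assume no result of~\cite{ORT}.

\paragraph{Organization.}
Section~\ref{s:prelim} lists the standard facts we use. Sections~\ref{s:clip} and~\ref{s:fav} prove Theorem~\ref{thm:landscape}(a), and Section~\ref{s:landscape} proves (b) and (c). Section~\ref{s:secant} gives the two inequalities shared by all the algorithms, and Section~\ref{s:rates} sums them to prove Theorem~\ref{thm:rates}.

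\section{Preliminaries}\label{s:prelim}

\subsection{The capped simplex}

Probability vectors satisfy $\|w-\omega\|_1=2\sum_i(w_i-\omega_i)_+$. If $w\in\Delta_{n,k}(\omega)$, then $w_i-\omega_i\le\ek w_i$, so
\begin{equation}\label{eq:tv}
 \|w-\omega\|_1\le2\ek.
\end{equation}
If $w,w'\in\Delta_{n,k}$, then $\|w-w'\|_\infty\le\frac1{n-k}$ and $\|w-w'\|_1\le2\sum_i(\frac1{n-k}-w_i')=\frac{2k}{n-k}$, so
\begin{equation}\label{eq:diam}
 \|w-w'\|_2\le\sqrt{2k}/(n-k).
\end{equation}
The cap $w_i\le\frac1{n-k}$ also gives
\begin{equation}\label{eq:omega}
 D_{\rm KL}(w\|w^1)\le\log\frac n{n-k}\le\frac1m,\qquad
 D_{\rm E}(w\|w^1)=\frac{\|w\|_2^2}2-\frac1{2n}\le\frac k{2n(n-k)}=\frac1{2nm}.
\end{equation}

\subsection{Classical tools}

Write $Pf:=\E f(x)$ and $P_nf:=\frac1n\sum_if(x_i)$. For a countable class $\mathcal F$ of integrable functions, let
\[
 Z(\mathcal F):=\sup_{f\in\mathcal F}|P_nf-Pf|,\qquad
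 \Rad(\mathcal F):=\E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|,
\]
where the $\epsilon_i$ are independent uniform signs, independent of the sample. Our classes depend continuously on a parameter in a compact set, so countability is no restriction.

\begin{enumerate}
\item[(T1)] \emph{Symmetrization and contraction} \cite[Lemma~11.4]{BLM}, \cite[Thm.~4.12]{LT}. We have $\E Z(\mathcal F)\le2\Rad(\mathcal F)$. If $\phi$ is $b$-Lipschitz and $\phi(0)=0$, then $\Rad(\phi\circ\mathcal F)\le2b\Rad(\mathcal F)$.
\item[(T2)] \emph{Bousquet's inequality} \cite{Bousquet}. Suppose that $|f-Pf|\le1$ and ${\rm Var}f(x)\le\sigma^2$ for all $f\in\mathcal F$. For $u>0$, with probability at least $1-e^{-u}$, the variable $Z=Z(\mathcal F)$ satisfies
\[
 Z\le\E Z+\sqrt{\frac{2u(\sigma^2+2\E Z)}n}+\frac u{3n}
 \le7\,\E Z+\sigma\sqrt{\frac{2u}n}+\frac u{2n}.
\]
The second inequality uses $2\sqrt{ab}\le6a+b/6$.
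\item[(T3)] \emph{Minimax theorem} \cite{Sion}. On a product of two nonempty compact convex subsets of Euclidean spaces, a function that is affine in each variable satisfies $\min\max=\max\min$.
\item[(T4)] \emph{Pinsker's inequality} \cite[Thm.~4.19]{BLM}. On $\Delta_n$, $\|\omega-w\|_1^2\le2D_{\rm KL}(\omega\|w)$.
\item[(T5)] \emph{Three-point inequality} \cite{CT}. Let $D$ be as in~\eqref{eq:div}, $q\in\R^n$ and $w\in\Delta_{n,k}$. If $w^+$ minimizes $\langle q,\cdot\rangle+D(\cdot\|w)$ on $\Delta_{n,k}$, then
\[
 \langle q,w^+-\omega\rangle\le D(\omega\|w)-D(\omega\|w^+)-D(w^+\|w)\qquad(\omega\in\Delta_{n,k}).
\]
This is the first-order optimality condition for $w^+$. For $D_{\rm KL}$, the coordinates of $w^+$ remain positive.
\end{enumerate}

\section{Clipped averages in high probability}\label{s:clip}

Theorem~\ref{thm:landscape}(a) is invariant under translation and rescaling of the data. In this section and the next, we may therefore assume that
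\[
 \mu=0\qquad\text{and}\qquad r=10^{-4}\ek.
\]
In these units we truncate at level one, using $\clip(z):=\max\{-1,\min\{z,1\}\}$.

Put $u:=\log(3/\delta)>1$, so that $(1+\eta)\varepsilon n+u\le k\le2\varepsilon n+3u$. We fix the moment exponent $p$ as follows. If $\varepsilon n\ge u$, then $\ek\le5\varepsilon$, and we take $p$ attaining the (positive) infimum in~\eqref{eq:r} within a factor~$2$. Otherwise $\ek\le5u/n$, and we take $p=2$. Either way $\nu_p\ek^{1-1/p}\le10\sqrt\eta\,r$, that is, $\nu_p\le10^{-3}\sqrt\eta\,\ek^{1/p}$. Together with~\eqref{eq:r} and $p\ge2$, this gives
\begin{equation}\label{eq:small}
 \sqrt{\frac{\tr\Sigma}n}\le10^{-4}\eta\,\ek,\qquad
 \nu_2\sqrt{\frac un}\le10^{-4}\ek,\qquad
 (2\nu_p)^p\le10^{-4}\eta\,\ek.
\end{equation}

Let $\mathcal M:=\{M\succeq0:\tr M=1\}$ be the set of $d\times d$ density matrices. Our test functions are $\mathcal L:=\mathcal L_1\cup\mathcal L_2$, where
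\[
 \mathcal L_1:=\{\langle v,\cdot\rangle:\|v\|_2=1\},\qquad
 \mathcal L_2:=\{\|M^{1/2}\cdot\|_2:M\in\mathcal M\}.
\]
For $\ell\in\mathcal L$, the spectral theorem writes $\ell^2$ as a convex combination of squares of members of $\mathcal L_1$. By Jensen's inequality, $P\ell^2\le\nu_2^2$ and $P|\ell|^p\le\nu_p^p$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $\phi:\R\to\R$ be $2$-Lipschitz, with $\phi(0)=0$ and with values in an interval of length one. Suppose that $P(\phi\circ\ell)^2\le\sigma^2$ for all $\ell\in\mathcal L$. Then, with probability at least $1-\delta/3$,
\[
 Z(\phi\circ\mathcal L)\le224\sqrt{\frac{\tr\Sigma}n}+\sigma\sqrt{\frac{2u}n}+\frac u{2n}.
\]
\end{lemma}

\begin{proof}
First, $\Rad(\mathcal L_1)=\E\|\frac1n\sum_i\epsilon_ix_i\|_2\le\sqrt{\tr\Sigma/n}$. Next, for $M\in\mathcal M$, let $\xi\sim N(0,M)$ be independent of everything else. Then $\|M^{1/2}x_i\|_2=\sqrt{\pi/2}\,\E_\xi|\langle\xi,x_i\rangle|$ and $\E\|\xi\|_2\le1$. By homogeneity,
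\[
 \Big|\sum_i\epsilon_i\|M^{1/2}x_i\|_2\Big|
 \le\sqrt{\frac\pi2}\sup_{\|v\|_2=1}\Big|\sum_i\epsilon_i|\langle v,x_i\rangle|\Big|.
\]
Contraction gives $\Rad(\mathcal L_2)\le\sqrt{2\pi}\Rad(\mathcal L_1)$, hence $\Rad(\mathcal L)\le4\sqrt{\tr\Sigma/n}$. By (T1), $\E Z(\phi\circ\mathcal L)\le32\sqrt{\tr\Sigma/n}$. Now apply (T2).
\end{proof}

The next lemma contains everything we need to know about the sample.

\begin{lemma}[Clipping]\label{lem:clip}
With probability at least $1-\delta$, the following holds for every $\ell\in\mathcal L$. Put $z_i:=\ell(\tilde x_i)$ and $y_i:=\clip(z_i)$. Then:
\begin{enumerate}
\item[\rm(i)] $y_i\ne z_i$ for at most $k$ indices;
\item[\rm(ii)] $\big|\sum_iw_iy_i^j-P\ell^j\big|\le8\ek$ for $j=1,2$ and all $w\in\Delta_n$ with $\|w-w^1\|_1\le4\ek$.
\end{enumerate}
\end{lemma}

\begin{proof}
We intersect the events of Lemma~\ref{lem:conc} for the three functions $\phi_0(z):=\min\{1,(2|z|-1)_+\}$, $\frac12\clip$ and $\clip^2$.

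(i) Since $\phi_0(z)^2\le\phi_0(z)\le|2z|^p$, we may take $\sigma^2=(2\nu_p)^p$, and then $P(\phi_0\circ\ell)\le\sigma^2$ as well. Also $\phi_0(z)=1$ for $|z|>1$. Using $\sigma\sqrt{2u/n}\le2\sigma^2+\frac u{4n}$ and~\eqref{eq:small}, we get
\[
 \#\{i:|\ell(x_i)|>1\}\le nP_n(\phi_0\circ\ell)
 \le\frac{227}{10^4}\,\eta k+\frac{3u}4\le\eta\varepsilon n+u,
\]
where the last step uses $k\le2\varepsilon n+3u$. Contamination adds at most $\varepsilon n$ indices, for a total of at most $k$.

(ii) Both $\frac12|\clip(z)|$ and $\clip(z)^2$ are at most $|z|$, so we may take $\sigma=\nu_2$. By~\eqref{eq:small} and $u/n\le\ek$, the bound in Lemma~\ref{lem:conc} is at most $0.6\,\ek$. Thus $f:=(\clip\circ\,\ell)^j$ satisfies $|P_nf-Pf|\le1.2\,\ek$. Since $|z^j-\clip(z)^j|\le|z|^p$, we also have $|Pf-P\ell^j|\le\nu_p^p\le10^{-4}\ek$. Finally, $|f|\le1$ gives
\[
 \Big|\sum_iw_if(\tilde x_i)-P_nf\Big|\le\|w-w^1\|_1+2\varepsilon\le6\ek.
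\]
The three errors add up to less than $8\ek$.
\end{proof}

\section{Favorability and stability}\label{s:fav}

The following result implies Theorem~\ref{thm:landscape}(a). It covers the larger ranges of $k$ in~\cite[Thms.~23 and~25]{ORT}, without the factor $(1-2\ek)^{-1/2}$ in the stability radius given there.

\begin{proposition}[Clipping $\Rightarrow$ favorable and stable]\label{prop:fav}
On the event of Lemma~\ref{lem:clip}, the sample is favorable with radius $r_1=8\cdot10^4\,r$. If $k<n/2$, it is also stable with radius $3r_1$ with respect to $w^*$.
\end{proposition}

\begin{proof}
In our units, $r_1=8\ek$ and $r_1^2/\ek=64\ek$.

\emph{Lower bound and spectral signature.} Let $w\in\Delta_n$ satisfy $\|w-w^1\|_1\le4\ek$, and apply Lemma~\ref{lem:clip} to $\ell=\langle v,\cdot\rangle$ for a unit vector $v$. Since $y_i(z_i-y_i)\ge0$,
\begin{equation}\label{eq:sos}
 0\le\sum_iw_i(z_i-y_i)^2\le\sum_iw_i(z_i^2-y_i^2)
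 \le v^\top(\Sigma_w(\mu)-\Sigma)v+8\ek.
\end{equation}
In particular $\Sigma_w(\mu)-\Sigma\succeq-8\ek I$. Now write $\langle v,\mu_w\rangle=\sum_iw_iy_i+\sum_iw_i(z_i-y_i)$. The first sum is at most $8\ek$, and the second has at most $k$ nonzero terms. Cauchy--Schwarz and~\eqref{eq:sos} give, after maximizing over $v$,
\begin{equation}\label{eq:sig}
 \|\mu_w\|_2\le8\ek+\sqrt{k\|w\|_\infty\,(F(w)+8\ek)}.
\end{equation}
By~\eqref{eq:tv}, these bounds apply to all $w\in\Delta_{n,k}$, and for such weights $k\|w\|_\infty\le1/m$.

\emph{Good weights.} Given $M\in\mathcal M$, apply Lemma~\ref{lem:clip} to $\ell=\|M^{1/2}\cdot\|_2$. Let $w\in\Delta_{n,k}$ be uniform on $n-k$ indices with $y_i=z_i$. Then
\[
 \tr\big[M(\Sigma_w(\mu)-\Sigma)\big]=\sum_iw_iy_i^2-P\ell^2\le8\ek.
\]
Since $\lambda_1(A)=\max_{M\in\mathcal M}\tr(MA)$ for symmetric $A$, (T3) gives $F(w^*)\le8\ek$. The sample is therefore favorable.

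\emph{Stability.} Let $k<n/2$ and $w\in\Delta_{n,k}(w^*)$. Two uses of~\eqref{eq:tv} give $\|w-w^1\|_1\le4\ek$, so \eqref{eq:sos} and~\eqref{eq:sig} apply to $w$. Moreover,
\[
 (1-\ek)\Sigma_w(\mu)\preceq\Sigma_{w^*}(\mu)\preceq\Sigma+8\ek I,
 \qquad\|\Sigma\|=\nu_2^2\le\nu_p^2\le1.
\]
Hence $F(w)\le9\ek/(1-\ek)\le18\ek$, and with~\eqref{eq:sos} we get $\|\Sigma_w(\mu)-\Sigma\|\le18\ek$. Finally, $k\|w\|_\infty\le\ek/(1-\ek)^2\le4\ek$, so~\eqref{eq:sig} yields $\|\mu_w\|_2\le(8+\sqrt{104})\ek\le3r_1$.
\end{proof}

\section{The optimization landscape}\label{s:landscape}

The rest of the paper is deterministic. We return to the original units and assume that $k<n/3$ and that the sample is favorable with some radius $r_1$.

\subsection{Quadratic growth}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}(b)]
Let $w\in\Delta_{n,k}$. We have $F(w)\le G(w)+r_1^2/\ek$ and $m\ek=1-\ek>\frac23$, so the spectral signature gives
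\begin{equation}\label{eq:mean}
 \|\mu_w-\mu\|_2\le3r_1+\sqrt{G(w)/m}.
\end{equation}
In particular $\|\mu_{w^*}-\mu\|_2\le3r_1$. By the triangle inequality and~\eqref{eq:diam},
\begin{equation}\label{eq:growth}
 \sqrt{2D_{\X,\alpha}(w^*\|w)}\le\|\mu_w-\mu_{w^*}\|_2+\sqrt\alpha\,\|w-w^*\|_2
 \le\zeta_\alpha+\sqrt{G(w)/m},
\end{equation}
which is the claimed growth. If $\alpha\lesssim\nu_2^2/\ek$, then $\sqrt{2\alpha k}/(n-k)\lesssim\nu_2/\sqrt n\le r$.
\end{proof}

\subsection{The subgradient oracle}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}(c)]
Let $A:=\Sigma_w-\hat\Sigma$. For $z\in\R^n$ with $\sum_iz_i=0$, put $\mu_z:=\sum_iz_i\tilde x_i$ and $B_z:=\sum_iz_i(\tilde x_i-\mu_w)^{\otimes2}$. Both claims follow from the inequality
\begin{equation}\label{eq:oracle}
 \langle g,z\rangle\le\lambda_1(A+B_z)-\lambda_1(A).
\end{equation}
For a score, \eqref{eq:oracle} holds because $\langle g,z\rangle=v^\top(A+B_z)v-\lambda_1(A)$. For a subgradient, expand $\Sigma_{w+hz}=\Sigma_w+hB_z-h^2\mu_z^{\otimes2}$. Convexity of $\lambda_1$ gives, for $h\in(0,1]$,
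\[
 \hat F(w+hz)-\hat F(w)\le\lambda_1(A+hB_z)-\lambda_1(A)\le h\big[\lambda_1(A+B_z)-\lambda_1(A)\big].
\]
Dividing by $h$ and letting $h\downarrow0$ proves~\eqref{eq:oracle}.

\emph{Weak star-convexity.} Take $z=w^*-w$, so that $A+B_z=\Sigma_{w^*}(\mu_w)-\hat\Sigma$. The identity $\Sigma_\omega(a)=\Sigma_\omega+(\mu_\omega-a)^{\otimes2}$ and subadditivity of $\lambda_1$ give
\begin{align*}
 \lambda_1(A+B_z)&\le F(w^*)+\|\mu_w-\mu_{w^*}\|_2^2+\lambda_1(\Sigma-\hat\Sigma),\\
 F(w)&\le\lambda_1(A)+\|\mu_w-\mu\|_2^2+\lambda_1(\hat\Sigma-\Sigma).
\end{align*}
Adding these and using~\eqref{eq:oracle}, we obtain
\begin{equation}\label{eq:key}
 G(w)\le\langle g,w-w^*\rangle+\|\mu_w-\mu_{w^*}\|_2^2+\|\mu_w-\mu\|_2^2+\tau.
\end{equation}
Both norms are at most $\sqrt{2D_{\X,0}(w^*\|w)}+3r_1$, which proves~\eqref{eq:star}.

\emph{Lipschitz continuity.} Take $z=w-w'$. By~\eqref{eq:oracle},
\begin{align*}
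 \langle g,z\rangle\le\lambda_1(B_z)
 &=\max_{\|v\|_2=1}\Big\{\sum_iz_i\langle v,\tilde x_i\rangle^2-2\langle v,\mu_w\rangle\langle v,\mu_z\rangle\Big\}\\
 &\le\tfrac12M_\X^2\|z\|_1+2M_\X\|\mu_z\|_2\le\tfrac52M_\X^2\|z\|_1.
\end{align*}
This gives~\eqref{eq:lip} for $D_{\rm KL}$ by (T4), and for $D_{\rm E}$ by $\|z\|_1\le\sqrt n\|z\|_2$. For $D_{\X,\alpha}$, insert $\|z\|_1\le\sqrt n\|z\|_2$ in the second-to-last expression and apply Cauchy--Schwarz to the pair $(\sqrt\alpha\|z\|_2,\|\mu_z\|_2)$.
\end{proof}

\section{Reweighting on the capped simplex}\label{s:secant}

We now bound $\langle g^t,w^t-w^*\rangle$ from below using the landscape, and from above using the update rule. Define
\[
 \kappa:=m-2,\qquad\beta:=\frac\kappa m=\frac{1-3\ek}{1-\ek},\qquad
 \rho_\alpha^2:=\frac{2\zeta_\alpha^2}{\beta^2}+\frac\tau\kappa.
\]
The hypothesis $\ek<\frac13$ says exactly that $\kappa>0$.

\begin{lemma}[Restricted secant inequality]\label{lem:secant}
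For all $\alpha\ge0$, $w\in\Delta_{n,k}$ and oracle vectors $g$ at $w$,
\[
 \langle g,w-w^*\rangle\ge\kappa\Big(\max\Big\{\frac{G(w)}{2m},\,D_{\X,\alpha}(w^*\|w)\Big\}-\rho_\alpha^2\Big).
\]
\end{lemma}

\begin{proof}
Let $y:=\zeta_\alpha+\sqrt{G(w)/m}$. By~\eqref{eq:mean} and~\eqref{eq:growth}, both norms in~\eqref{eq:key} are at most $y$, and the maximum in the statement is at most $y^2/2$. Since $2m\zeta_\alpha y\le\kappa y^2/2+2m^2\zeta_\alpha^2/\kappa$,
\[
 \langle g,w-w^*\rangle\ge m(y-\zeta_\alpha)^2-2y^2-\tau
 \ge\kappa y^2-2m\zeta_\alpha y-\tau\ge\kappa\big(y^2/2-\rho_\alpha^2\big).\qedhere
\]
\end{proof}

\begin{lemma}[One step of any method]\label{lem:step}
For each of the four methods, with its pair $(D,L)$, the numbers $D_t:=D(w^*\|w^t)$ satisfy
\[
 \gamma_t\langle g^t,w^t-w^*\rangle\le D_t-D_{t+1}+\tfrac12\gamma_t^2L^2.
\]
\end{lemma}

\begin{proof}
Suppose that $w^{t+1}$ minimizes $\langle q,\cdot\rangle+D(\cdot\|w^t)$ on $\Delta_{n,k}$ and that $\langle q,w^t-w^{t+1}\rangle\le b\sqrt{2D(w^{t+1}\|w^t)}$. The latter quantity is at most $D(w^{t+1}\|w^t)+b^2/2$, so (T5) gives
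\begin{equation}\label{eq:onestep}
 \langle q,w^t-w^*\rangle\le D_t-D_{t+1}+b^2/2.
\end{equation}
For mirror descent, take $q=\gamma_tg^t$ and, by~\eqref{eq:lip}, $b=\gamma_tL$.

The update~\eqref{eq:mwu} is an entropic step of this form, with $q_i=-\log(1-\gamma_tg_i^t)$. Each $g_i^t$ is a difference of two numbers in $[0,M_\infty^2/2]$, so $|\gamma_tg_i^t|\le a:=\gamma_tM_\infty^2/2\le\frac12$. Hence $0\le q_i-\gamma_tg_i^t\le a^2$ and $\|q\|_\infty\le\frac32a$. By (T4), \eqref{eq:onestep} holds with $b=\frac32a$. Replacing $q$ by $\gamma_tg^t$ increases its left side by at most $a^2$, and $\frac98a^2+a^2\le4a^2=\frac12\gamma_t^2L^2$.
\end{proof}

\section{Statistical and optimization rates}\label{s:rates}

For averaged outputs it suffices to bound $G$, since~\eqref{eq:mean} then bounds the mean error and $F\le G+r_1^2/\ek$.

\begin{proposition}[Constant steps]\label{prop:const}
Run entropic MD, Euclidean MD or MWU with the steps~\eqref{eq:const}. Let $\Lambda:=M_\X$ for mirror descent and $\Lambda:=M_\infty$ for MWU. Then $\bar w:=\frac1T\sum_{t=1}^Tw^t$ satisfies
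\[
 G(\bar w)\le\frac{144\,m\,r_1^2}{\beta^2}+\frac{2\tau}\beta+\frac{8\Lambda^2}{\beta\sqrt{mT}}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:omega}, $D_1\le\Omega<1$; in particular, the MWU step is at most $M_\infty^{-2}$. Summing Lemma~\ref{lem:step} and using~\eqref{eq:omega} again,
\[
 \frac1T\sum_{t=1}^T\langle g^t,w^t-w^*\rangle\le L\sqrt{\frac{2\Omega}T}\le\frac{4\Lambda^2}{\sqrt{mT}}.
\]
Lemma~\ref{lem:secant} with $\alpha=0$ gives $G(w^t)\le2m\rho_0^2+\frac2\beta\langle g^t,w^t-w^*\rangle$. Average over $t$ and use convexity of $G$.
\end{proof}

\begin{proposition}[Decreasing steps]\label{prop:decr}
Run mean-induced MD with $\alpha>0$ and $\gamma_t=\frac2{c(t+K)}$, where $c$ and $K$ are any numbers such that
\begin{equation}\label{eq:cK}
 0<c\le\kappa\qquad\text{and}\qquad2\kappa\le c(1+K)\le4\kappa.
\end{equation}
\begin{enumerate}
\item[\rm(i)] \textbf{Last iterate:} for every $T\ge1$,
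\[
 \|\mu_{w^T}-\mu\|_2\lesssim\rho_\alpha+\frac L{\sqrt{c\kappa(T+K)}}.
\]
\item[\rm(ii)] \textbf{Window average:} for integers $1\le S<T$, the average $\bar w$ of $w^{S+1},\dots,w^T$ satisfies
\[
 G(\bar w)\lesssim\tau+\Big(1+\frac{c(T+K)}{T-S}\Big)\rho_\alpha^2+\frac{L^2\,(1+\log(T/S))}{\beta c\,(T-S)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H_t:=D_t-\rho_\alpha^2$, where $D_t=D_{\X,\alpha}(w^*\|w^t)$. We show by induction that
\begin{equation}\label{eq:ind}
 H_t\le\gamma_tL^2/\kappa.
\end{equation}
By~\eqref{eq:cK}, $\frac1{2\kappa}\le\gamma_1\le\frac1\kappa$. By~\eqref{eq:tv}, $\|\mu_{w^*}-\mu_{w^1}\|_2\le2M_\X\ek\le L/\kappa$. With~\eqref{eq:diam}, this gives $D_1\le L^2/(2\kappa^2)+\zeta_\alpha^2/2$, so~\eqref{eq:ind} holds for $t=1$. If it holds for $t$, then Lemmas~\ref{lem:secant} and~\ref{lem:step} and $\kappa\gamma_t\le1$ yield
\[
 H_{t+1}\le(1-\kappa\gamma_t)H_t+\frac{\gamma_t^2L^2}2
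 \le\frac{\gamma_tL^2}\kappa\Big(1-\frac{\kappa\gamma_t}2\Big)
 \le\frac{L^2}\kappa\cdot\frac{\gamma_t}{1+c\gamma_t/2}=\frac{\gamma_{t+1}L^2}\kappa.
\]
This proves~\eqref{eq:ind}. Item (i) follows from $\|\mu_{w^T}-\mu\|_2\le3r_1+\sqrt{2D_T}$ and $6r_1\le\rho_\alpha$.

For (ii), let $\Gamma:=\sum_{t=S+1}^T\gamma_t\le\frac2c\log\frac TS$. Since $\gamma_{t+1}^{-1}-\gamma_t^{-1}=c/2\le\kappa/2$, Lemma~\ref{lem:step} and~\eqref{eq:ind} give
\[
 \sum_{t=S+1}^T\langle g^t,w^t-w^*\rangle
 \le\frac{D_{S+1}}{\gamma_{S+1}}+\frac c2\sum_{t=S+2}^TD_t+\frac{L^2\Gamma}2
 \le\frac{\rho_\alpha^2}{\gamma_T}+\frac{L^2}\kappa+L^2\Gamma.
\]
By~\eqref{eq:star} and~\eqref{eq:ind},
\[
 G(w^t)-\langle g^t,w^t-w^*\rangle\le8D_t+36r_1^2+\tau\le9\rho_\alpha^2+\tau+8\gamma_tL^2/\kappa.
\]
Average over the window, and use convexity of $G$ together with $1+8/\kappa\le4/\beta$ and $1/\kappa\le1/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
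Here $r_1\asymp r$, $\beta\asymp1$ and $\kappa\asymp m\asymp1/\ek$. Proposition~\ref{prop:const} and~\eqref{eq:mean} give the first two rows of Table~\ref{tab}. The parameters in~\eqref{eq:decr} satisfy~\eqref{eq:cK} for every $m>2$, because
\[
 \frac c\kappa=\frac{2\sqrt2}{\sqrt m+\sqrt2}\in(0,1),\qquad
 \frac{c(1+K)}\kappa=\frac{4\sqrt m}{\sqrt m+\sqrt2}\in(2,4).
\]
Moreover, $c\asymp\ek^{-1/2}$ and $\rho_\alpha^2\lesssim r^2+\tau\ek$. For $S=T/2$ we have $c(T+K)/(T-S)\le2c(1+K)\le8\kappa$. Proposition~\ref{prop:decr} and~\eqref{eq:mean} now give the last two rows.
\end{proof}

\begin{remark}[Near the threshold $\frac13$]
Corollaries~38--40 of~\cite{ORT} track the dependence on $a:=\sqrt m-\sqrt2$ and on the window fraction $(T-S)/T$. For the steps~\eqref{eq:decr} we have $\kappa\ge c=2\sqrt2\,a$, and therefore
\[
 \beta^{-1}=1+\frac2\kappa\le1+\frac1a,\qquad
 \rho_\alpha^2\lesssim(1+a^{-2})\zeta_\alpha^2+\frac\tau a,\qquad
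 c\rho_\alpha^2\lesssim\frac{m\zeta_\alpha^2}a+\tau.
\]
Substituting these in Propositions~\ref{prop:const} and~\ref{prop:decr}, and then in~\eqref{eq:mean}, recovers those corollaries. For MWU, the factor $1+a^{-3}$ in front of $r_1^2/\ek$ improves to $1+a^{-2}$.
\end{remark}

\begin{remark}[A simpler schedule]
The choice $(c,K)=(\kappa,1)$ also satisfies~\eqref{eq:cK}. With it, the mean-induced entries of Table~\ref{tab} improve to $\mathcal E_{\rm mean}(T)=L\,\ek T^{-1/2}$ and $\mathcal E_{\rm gap}(T)=L^2\ek T^{-1}$.
\end{remark}

\end{document}
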